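# On the Number of Choices Needed for Spatial Load Balancing under Unknown Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial power of two choice policies seek low server loads and short request distances with two probes per user, and were proposed for uniformly distributed users. We determine how many probes this goal requires when the user distribution is unknown. In our model, $n$ servers lie on a grid, or uniformly at random, in a square with wrap-around. Up to $n$ users arrive at arbitrary positions fixed in advance. Each user adaptively probes the loads of some servers and joins one of them. We require maximum load at most $L$, and expected request distance at most $C$ times the sum of the optimal matching distance and one grid spacing.

For every $L\ge2$, and every $C$ between an absolute constant and $n$, we prove that the optimal average number of probes per user is
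$$\log_{L+1}\log_C n\pm O(1).$$
The lower bound holds even for independent, identically distributed users. If $L$ exceeds a constant multiple of $\log\log n$, the upper bound can be enforced for every user, with the load bound holding with high probability. In particular, for a large constant $C$, the best maximum load with two probes lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$, and load $O(\log\log n)$ takes $\Theta(\log\log n/\log\log\log n)$ probes.

## 1. Introduction

The servers of a distributed service network are usually deployed before the demand for them is known. Users may later be spread evenly, or they may gather in hot spots of unpredictable position and size. In either case an allocation policy should keep two quantities small: the largest number of users on a server (the maximum *load*), and the distance from a user to its server (the *request distance*). A user can only afford to contact a few servers before deciding.

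Without geometry, two contacts are enough. In the *Power of Two* (POT) policy, each of $n$ users samples two of $n$ servers uniformly and joins the less loaded one. The maximum load is then $O(\log\log n)$ with high probability [3]. Kenthapadi and Panigrahy [8] analyzed pairs restricted to the edges of a regular graph, and Bansal et al. [4] gave an $O(\log\log n)$-competitive rule for any known graph. Policies with a variable number of samples appear in [2, 5].

Geometry was added by Pourmiri et al. [12] for cache networks, and by Panigrahy, Basu, Towsley, Swami and Leung [11] for uniformly distributed users in the plane. The latter proved that choosing between the two nearest servers (sPOT) gives load $\Omega(\log n/\log\log n)$. They then proposed sampling two of the $k$ nearest servers ($k$-sPOT), or sampling two servers with inverse-square weights (dPOT). In their simulations, both policies did well on load and on distance.

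Arbitrary user positions are studied in online transportation. Kalyanasundaram and Pruhs [7] showed that, in any metric space, an online algorithm with load $2$ can stay within a constant factor of the distance of the optimal one-to-one matching. Arndt, Ascher and Pruhs [1] showed that the greedy algorithm with load $L\ge3$ achieves the factor $1+2/(L-2)$. These algorithms have access to the loads of all servers. This leaves a question between the two lines of work. *How many servers must a user probe to obtain low load and near-optimal request distance when the demand is unknown?*

In this work we answer the question up to an additive constant, for both server placements of [11]. We know of no earlier lower bound, or sublogarithmic upper bound, for this problem. Below, $C$ is the competitive ratio for request distance, with an additive allowance of one grid spacing (Definition 2). Our contributions are the following.

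1. Lower bounds for all probing policies, valid even for i.i.d. users (Theorem 1).
   - Load $L$ requires $\log_{L+1}\log_C n-O(1)$ probes per user on average, for $2\le C\le n$.
   - With a fixed number $d\ge2$ of probes and constant $C$, the load is $\Omega((\log n/\log\log n)^{1/(d-1)})$.
   - If the $d$ probes are chosen before any load is seen, as in all the policies of [11], then $L$ or $C$ is polynomial in $n$.
2. Three policies in which the loads of some servers act as counters. They require $C$ to be at least an absolute constant.
   - Two probes give load $O(\log n)$ with high probability (Theorem 2).
   - For every $L\ge2$ and $C\le n$, an average of $\log_{L+1}\log_C n+O(1)$ probes suffices (Theorem 3). Thus load $2$ and a constant ratio cost only $\log_3\log n+O(1)$ probes.
   - For $L$ above a constant multiple of $\log\log n$, the same bound can be imposed on every user, with load at most $L$ with high probability (Theorem 4).

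The policies borrow several ideas. Choosing a random free server in the smallest available region of a hierarchy is due to Meyerson, Nanavati and Poplawski [9]. Searching over the levels of a hierarchy goes back to van Emde Boas [13] and Willard [14], and counting by random increments to Morris [10]. The difficulty specific to our setting is that a user can record information only once, by joining a server, and must then pay the distance to it.

Section 2 sets up the model and two tools. Section 3 proves the lower bounds, Section 4 presents the policies, and Section 5 states the remaining gaps.

## 2. Technical Preliminaries

Logarithms are to base $2$ unless indicated. We assume that $n$ is sufficiently large. Implied constants are absolute, and we have not optimized them.

### 2.1 Users and Servers

The region $\mathcal D$ is a square of area $n$ with wrap-around.

**The servers:** There are $n$ servers. As in [11], they either form the unit grid or are placed independently and uniformly in $\mathcal D$. All results hold for both placements.

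**The users:** A sequence of $m\le n$ users arrives one at a time. Their positions are arbitrary, and are fixed independently of the server positions and of the policy's random choices.

### 2.2 User Allocation Policies

A user knows its own position, its index in the sequence and all server positions. It may use private and shared random bits. It *probes* servers one after another, and each probe returns the current load of that server. It then permanently joins one of the probed servers. There is no other communication, and servers store nothing but their loads.

A policy is *oblivious* if each user selects all its probes before seeing any load. POT, sPOT, $k$-sPOT and dPOT are oblivious and use two probes.

### 2.3 Performance Metrics

**Definition 1.** The *probe cost* of a policy is the supremum, over user sequences, of the expected total number of probes divided by $m$.

**Definition 2.** For a user sequence, let $\mathrm{OPT}$ be the least mean request distance of a one-to-one assignment of users to servers, averaged over the server placement. A policy is *$C$-competitive* if, for every sequence, its expected mean request distance is at most $C(1+\mathrm{OPT})$.

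### 2.4 Geometric Structures

**Blocks.** Choose the integer $h$ with $a:=n/4^h\in[10^5,4\cdot10^5)$. Quartering $\mathcal D$ repeatedly gives square *blocks* of levels $h,h-1,\dots,0$. A block $Q$ of level $j$ has area $|Q|=a4^j$. Blocks of level $0$ are *cells*. We write $Q_j(x)$ for the level-$j$ block containing $x$.

**Slots.** Give each cell $\lceil0.8a\rceil$ *pool* slots and $20$ *spare* slots. This is at most $0.81a$ slots per cell.

**Lemma 1.** *The slots can be filled with distinct servers so that, for each slot, the expected distance from its cell to its server is $O(1)$.*

*Proof.* Process the blocks by increasing level. In each block, fill as many vacant slots as possible with unused servers of that block. A slot is vacant after level $j$ only if its level-$j$ block $Q$ contains fewer than $0.81|Q|$ servers. This never happens on the grid or at level $h$. Under uniform placement it has probability $e^{-\Omega(4^j)}$, by a Chernoff bound. The expected distance is therefore $O(1+\sum_j2^je^{-\Omega(4^j)})=O(1)$. ∎

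Our policies refer only to slots, so the slot that a user joins is independent of the server positions. At an additive cost of $O(1)$ in expected distance, we may thus treat each server as lying in the cell of its slot. Servers without a slot stay idle. The *pool* of $Q$ is the set of all pool servers in $Q$, and has size at least $0.8|Q|$.

Spare servers will be dedicated to individual blocks. Every level-$j$ block can be given $n_j$ spare servers inside itself, with no server used twice, provided that
$$\sum_j n_j4^{-j}\le20. \tag{1}$$
To see this, allocate by increasing level. A level-$j$ block has $20\cdot4^j$ spare servers, of which its sub-blocks have taken $\sum_{i<j}n_i4^{j-i}$.

### 2.5 A Tail Bound for POT

We use the following form of the Chernoff bound for a binomial variable $X$:
$$\Pr[X\ge s]\le2^{-s}\qquad\text{for }s\ge6E[X]. \tag{2}$$
The next lemma is the layered induction of [3]. We include a proof because we need this particular error probability.

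**Lemma 2.** *There is an integer $c_0\ge1$ with the following property. Let $\nu\ge1$ and $\mu\ge\log\log(4\nu)$ be integers. If POT, sampling with replacement, places $\mu\nu$ users on $\nu$ servers, then the maximum load is at most $c_0\mu$ with probability at least $1-\nu^{-4}$.*

*Proof.* By increasing $c_0$ we may assume that $\nu$ is large. Put
$$\beta_i=2^{-2^i-i-4},\qquad \ell_0=32\mu,\qquad \ell_{i+1}=\ell_i+\lceil\mu2^{-i}\rceil .$$
Let $E_i$ be the event that at most $\beta_i\nu$ servers reach load $\ell_i$. The event $E_0$ always holds.

While at most $\beta_i\nu$ servers have load at least $\ell_i$, a user joins one of them with probability at most $\beta_i^2$. Suppose $\beta_i\ge\nu^{-1/3}$. By (2), outside an event of probability $2^{-6\nu^{1/3}}$, the event $E_i$ implies that at most $6\mu\nu\beta_i^2$ users do so. Then at most $6\cdot2^i\beta_i^2\nu\le\beta_{i+1}\nu$ servers reach $\ell_{i+1}$, so $E_{i+1}$ holds.

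Let $i\le\lceil\log\log(4\nu)\rceil\le\mu$ be the first index with $\beta_i<\nu^{-1/3}$. The same step, with $\nu^{-1/3}$ in place of $\beta_i$, shows that at most $6\nu^{1/3}$ servers reach $\ell_i+\mu$. While this holds, a user joins such a server with probability at most $36\nu^{-4/3}$. The probability that $15\mu$ users do so is at most
$$\binom{\mu\nu}{15\mu}(36\nu^{-4/3})^{15\mu}\le(7\nu^{-1/3})^{15\mu}=O(\nu^{-5}).$$
Outside events of total probability at most $\nu^{-4}$, every load is at most $\ell_i+16\mu\le51\mu$. ∎

## 3. Allocation Policies under Hot Spots

A user in a hot spot of $w^2$ users must travel a distance of order $w$, up to factors depending on $L$ and $C$. We construct demand in which the user's own position reveals nothing about $w$.

### 3.1 Hot Spot Placement of Users

Let $W$ be the set of numbers $2^{-i}\sqrt n$, $i=0,1,\dots$, that are at least $n^{1/4}$. Then $|W|\ge\frac14\log n$. Choose $w\in W$ and $\sigma\in\mathcal D$ independently and uniformly. The *hot spots* are the $n/w^2$ points of $\sigma+w\mathbb Z^2$ in $\mathcal D$. Place each of $n$ users independently at a uniformly chosen hot spot.

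**Lemma 3.** $E[\mathrm{OPT}\mid w]=O(w)$.

*Proof.* Tile $\mathcal D$ with squares of side $w$ centered at the hot spots. In each square, the number of users and the number of servers both deviate from $w^2$ by $O(w)$ in expectation. Match as many users as possible inside their own squares, at distance at most $w$. The remaining users form an expected fraction $O(1/w)$. Match them to the remaining servers, at distance at most $\sqrt n\le w^2$. ∎

Fix a $C$-competitive policy, where $C\ge1$, and an integer $L\ge1$. Let $G$ be the event that the final maximum load is at most $L$. Pick a user uniformly at random. Let $T$ be its number of probes and $\rho$ its request distance.

**Lemma 4.** *For every integer $k\ge1$ and every $\delta\in(0,1]$,*
$$\Pr[G,\ T\le k]\le\delta+O\!\left(B_k\,\frac{\log(2CL/\delta)}{\log n}\right),$$
*where $B_k=(L+1)^{k-1}$. For an oblivious policy one may take $B_k=k$.*

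*Proof.* We first confine $\rho$ to an interval. Since $\sigma$ is uniform, a given server is within distance $r$ of some hot spot with probability at most $\pi r^2/w^2$. On $G$, each such server holds at most $L$ users. Hence
$$\Pr[G,\ \rho\le r\mid w]\le\pi Lr^2/w^2 .$$
By Lemma 3, $E[\rho\mid w]\le cCw$ for a constant $c\ge1$. Define
$$I_w=\left[w\sqrt{\delta/(2\pi L)},\ 2cCw/\delta\right].$$
The preceding bound and Markov's inequality give $\Pr[G,\ \rho\notin I_w]\le\delta$. Any real number lies in $I_w$ for only $O(\log(2CL/\delta))$ values $w\in W$.

Next we unfold the user's decision tree, as is standard in query complexity. Let $\Gamma$ be the set of servers that it would contact in its first $k$ probes, over all possible answers in $\{0,\dots,L\}$. Then
$$|\Gamma|\le\sum_{i<k}(L+1)^i\le2(L+1)^{k-1}.$$
For an oblivious policy, let $\Gamma$ instead be the set of probed servers if it has size at most $k$, and empty otherwise. In both cases, on $G\cap\{T\le k\}$ the user joins a member of $\Gamma$.

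The distances from the user to the members of $\Gamma$ are determined by its position, its index, the server positions and the random bits. Given $w$ and the last three of these, its position is uniform in $\mathcal D$. These distances are therefore independent of $w$. So the probability that one of them lies in $I_w$ is $O(B_k\log(2CL/\delta)/|W|)$. Adding $\delta$ proves the lemma. ∎

### 3.2 Tradeoff between Load, Request Distance and Probes

**Theorem 1.** *Let $C\ge1$, and let $L\ge1$ be an integer. Suppose that a $C$-competitive policy has maximum load at most $L$ with probability at least $p$ on every user sequence.*

1. *Its probe cost is at least $p\log_{L+1}\dfrac{\log n}{\log 2C}-O(1)$.*
2. *If $p\ge1/2$ and every user makes at most $d$ probes, then $(L+1)^{d-1}\log(2CL)=\Omega(\log n)$.*
3. *If in addition the policy is oblivious, then $2CL\ge n^{\Omega(1/d)}$.*

*Proof.* Parts 2 and 3 follow from Lemma 4 with $k=d$ and $\delta=1/4$.

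For part 1, put $\kappa=\log_{L+1}(\log n/\log2C)$. We may assume $\kappa\ge1$. For $1\le k\le\kappa$, take $\delta=2^{k-\kappa}$. Then
$$\log(2CL/\delta)\le(L+1)(1+\kappa-k)\log2C,$$
so Lemma 4 gives $\Pr[G,\ T\le k]=O((1+\kappa-k)2^{k-\kappa})$. These bounds sum to $O(1)$. Since $T\ge1$,
$$E[T]\ge\sum_{k=0}^{\lfloor\kappa\rfloor}\Pr[G,\ T>k]\ge p\kappa-O(1).\qquad∎$$

**Remark 1.** The proof uses the hypotheses only on average over the i.i.d. instances of Section 3.1. Thus, for each of sPOT, $k$-sPOT and dPOT, some i.i.d. demand makes the load or the distance ratio $n^{\Omega(1)}$. No other sampling distribution avoids this. There is no conflict with the simulations of [11], which use uniform demand.

**Remark 2.** For fixed $d\ge2$ and $C\le(\log n)^{O(1)}$, part 2 gives $L=\Omega((\log n/\log\log n)^{1/(d-1)})$. Hence no constant number of probes, even adaptive ones, combines load $O(\log\log n)$ with a polylogarithmic distance ratio.

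## 4. Attaining the Tradeoff

Fix an integer $b\ge1$. Call the levels $\min(ib,h)$, for $0\le i\le q:=\lceil h/b\rceil$, *active*. In this section, "block" means a block of active level. We first prove a distance bound that is common to our three policies.

### 4.1 From Levels to Request Distance

Let $N(Q)$ be the number of users located in $Q$. Call $Q$ *heavy* if $N(Q)>1.2|Q|$. Let $H_j$ be the number of users in heavy blocks of level $j$.

**Lemma 5.** $\sum_j2^jH_j\le24m\cdot\mathrm{OPT}$.

*Proof.* Let $Q$ be a heavy block of level $j$. Its side is $s=2^j\sqrt a\ge316\cdot2^j$. In the actual server placement, the expected number of servers within distance $2^j$ of $Q$ is at most $(s+2^{j+1}+1)^2\le1.1|Q|$. So in the optimal one-to-one assignment, the expected number of users of $Q$ that travel farther than $2^j$ is at least $N(Q)-1.1|Q|\ge N(Q)/12$. Multiply by $2^j$ and sum over all heavy blocks. A user at distance $\rho$ contributes at most $\sum_{j:2^j<\rho}2^j\le2\rho$. ∎

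Each policy gives every user an active *level*. It may also give a user of level $j$ at position $x$ a *target*, which is a server in $Q_j(x)$. The user need not join its target. At the end of the process, we call a block $Q$ of level $j$

- *passed* if some user located in $Q$ has level greater than $j$;
- *saturated* if at least $1.4|Q|$ users have their target in $Q$;
- *faulty* if it is passed but neither heavy nor saturated.

**Lemma 6.** *Suppose that each block of level $j$ is faulty with probability $O(4^{-j})$. Then the levels $j_1,\dots,j_m$ of the users satisfy*
$$E\Big[\frac1m\sum_t2^{j_t}\Big]=O\big(2^b(1+\mathrm{OPT})\big).$$

*Proof.* Fix an active level $j$. Let $M_j$ be the number of users of level greater than $j$, and let $F_j$ be the number of users in faulty blocks of level $j$.

Consider a saturated block $Q$ of level $j$ that is not heavy. Let $u$ count the users of level at most $j$ located in $Q$. Let $v$ count the users of level greater than $j$, located anywhere, whose target is in $Q$. A user of level at most $j$ with target in $Q$ is located in $Q$, so $u+v\ge1.4|Q|$. Hence the number of users in $Q$ of level greater than $j$ is
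$$N(Q)-u\le1.2|Q|-u\le\tfrac67(1.4|Q|-u)\le\tfrac67v .$$
The values $v$ sum to at most $M_j$ over these blocks. Therefore $M_j\le H_j+F_j+\frac67M_j$, which gives $M_j\le7(H_j+F_j)$.

Consecutive active levels differ by at most $b$, so $\sum_t2^{j_t}\le m+2^b\sum_j2^jM_j$. Now apply Lemma 5 and $E[F_j]=O(m4^{-j})$. ∎

### 4.2 Counter based POT (cPOT)

Take $b=1$. Give each cell one spare server, its *counter*. Give each level-$j$ block a *reserve* of $2^j+\lfloor4^j/h\rfloor\ge4^j/h$ spare servers. Condition (1) holds.

A user at $x$ probes the counter of its cell and takes the load $j$ as its level. It then probes a uniformly random server in the reserve of $Q_j(x)$. It joins that server if its load is below $\lceil8ah\rceil$ or if $j=h$. Otherwise it joins the counter.

**Theorem 2.** *cPOT uses two probes, is $O(1)$-competitive, and has maximum load $O(\log n)$ with probability at least $1-n^{-2}$.*

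*Proof.* Consider the first $\lfloor1.2|Q|\rfloor$ users that probe the reserve of a block $Q$. The number that probe a given member is dominated by a binomial variable of mean at most $1.2ah$. By (2), it reaches $8ah$ with probability at most $2^{-8ah}\le n^{-3}$. With probability at least $1-n^{-2}$, this happens at no server.

In that case, a reserve turns a user away only if its block is heavy. A block can be passed only after its reserve has turned a user away, so no block is faulty. Every reserve server also has load at most $\lceil8ah\rceil$, including those of level $h$, because $m\le|\mathcal D|$. Counters never exceed $h$.

A user of level $j$ joins a server in $Q_j(x)$, at distance $O(2^j)$. Lemma 6 completes the proof. ∎

### 4.3 Counter Search (CS)

To reduce the load to a given $L\ge2$, we store the level as a string of digits. Each digit is kept in a block large enough for the users that need it.

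Put $k=\lceil\log_{L+1}(q+1)\rceil$, so that $1\le k\le q$. Build an ordered tree whose leaves, from left to right, are the $q+1$ active levels. The root has two subtrees.

- The first contains the first $k$ leaves. Each of its internal nodes has two children, and the first child is a leaf.
- The second contains the other leaves. It has depth at most $k$ and at most $L+1$ children per node.

The tree has depth at most $k+1$. The leaf of level $j$ is the leftmost leaf of at most $j+2$ internal nodes.

For an internal node $v$, let $\lambda(v)$ be the level of its leftmost leaf. Give every block $Q$ of level $\lambda(v)$ a spare server, the *counter* $(v,Q)$. Give every block one further spare server, its *flag*. A level-$j$ block uses at most $j+3$ spare servers, so (1) holds.

A block is *open* while its flag has load $0$, and *closed* afterwards. The block $\mathcal D$ will never be closed.

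**The search.** A user at $x$ starts at the root. At a node $v$, it probes the counter $(v,Q_{\lambda(v)}(x))$. If the load is $\ell$, it moves to child $\ell$, where children are numbered from $0$. The leaf $j$ that it reaches is its level. It then probes the flag of $Q_j(x)$.

- If this block is open, the user *enters* it.
- If it is closed, the user joins the deepest counter on its path at which it did not take the last child. Such a counter exists because $j<h$.

The search takes at most $k+2$ probes, all inside $Q_j(x)$. Users join counters in no other way.

**Lemma 7.** *The load of a counter always indexes a child of its node, and so is at most $L$. When a user at $x$ receives level $j$, all blocks containing $x$ of level less than $j$ are closed. In particular, every passed block is closed.*

*Proof.* A counter is incremented only when it does not point to the last child. This gives the first claim.

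For the second, we maintain the following invariant. If the counter $(v,Q)$ has load $\ell$, then for each leaf $i$ below children $0,\dots,\ell-1$ of $v$, the level-$i$ block containing $Q$ is closed. This block is well defined because $i\ge\lambda(v)$.

Every leaf to the left of $j$ lies below an earlier child of some node on the user's path. So the invariant implies the second claim. Now suppose that the user joins the counter $(v,Q)$. Then $j$ is the last leaf below the child it took at $v$, and all blocks containing $x$ of level at most $j$ are closed. The invariant is preserved. ∎

**Placement under CS.** A user that enters a block $Q$ of level $j<h$ probes up to $\tau_j=24(j+1)$ independent uniform servers from the pool of $Q$. It joins the first one with load below $2$, which becomes its target. If there is none, it joins the flag and thereby closes $Q$. At level $h$, it probes until it succeeds.

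**Theorem 3.** *There is a constant $C_0$ such that the following holds for all integers $L\ge2$ and all $C_0\le C\le n$. CS with $b=\lfloor\frac12\log C\rfloor$ is $C$-competitive, never exceeds load $L$, and has probe cost at most $\log_{L+1}\log_Cn+O(1)$. No $C$-competitive policy that never exceeds load $L$ improves this cost by more than an additive constant.*

*Proof.* *Load.* Flags have load at most $1$, pool servers at most $2$, and counters at most $L$.

*Distance.* Call a pool server *full* if it has load $2$. If at least $7/8$ of the pool of $Q$ is full, then $Q$ contains at least $2\cdot\frac78\cdot0.8|Q|=1.4|Q|$ targets and is saturated. Otherwise, a user entering $Q$ closes it with probability at most $(7/8)^{\tau_j}\le16^{-j-1}$.

A block that is not heavy is entered by at most $1.2a4^j$ users. By Lemma 7, it is therefore faulty with probability $O(4^{-j})$. Each user of level $j$ joins a server in $Q_j(x)$, so Lemma 6 shows that CS is $O(2^b)$-competitive. This ratio is $O(\sqrt C)$, which is at most $C$ when $C_0$ is large.

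*Probes.* The search takes at most $k+2\le\log_{L+1}\log_Cn+O(1)$ probes. It remains to show that placement takes $O(m)$ probes in expectation.

Call a block *jammed* once more than $98\%$ of its pool is full. A user entering a block that is not jammed makes at most $50$ pool probes in expectation. The pool of a jammed block $Q$ holds more than $|Q|$ users. So $\mathcal D$ is never jammed, and at most $m4^{-j}$ blocks of level $j$ ever are.

A user entering a jammed block closes it with probability at least $0.98^{\tau_j}\ge2^{-j-1}$. Once a block is jammed, the users entering it thus make at most $2^{j+1}\tau_j$ pool probes in expectation. The total over all jammed blocks is at most $\sum_jm4^{-j}2^{j+1}\tau_j=O(m)$.

The last assertion is part 1 of Theorem 1 with $p=1$. ∎

### 4.4 Metered Counter Search (mCS)

Under CS, an individual user may make many probes. The cause is that pools of different levels overlap, so small hot spots can fill a constant fraction of a large pool. We now close each large block before the density of targets in it, counted over all levels, exceeds a constant. This makes highly loaded pool servers rare in every large open block.

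A *group with parameter $\mu$* is a set of $\nu$ spare servers used as follows. An *applicant* probes two independent uniform members. It joins the less loaded one if that load is below $c_0\mu$, and is otherwise *refused*. A group accepts at most $c_0\mu\nu$ applicants. It *fails early* if it refuses one of its first $\mu\nu$ applicants. By Lemma 2, this has probability at most $\nu^{-4}$ when $\mu\ge\log\log(4\nu)$.

Put $g=\lceil10\log h\rceil$, so that $\log\log(4n)\le g\le h$. Call a block *low* if its level is less than $g$, and *high* otherwise. Besides its counters and flag, a block of level $j$ receives the following groups.

- A *reserve* with parameter $\lceil2a\rceil g$. Its size is $2^j+\lfloor4^j/g\rfloor$ for a low block and $2^j+\lfloor4^j/h\rfloor$ for a high block.
- If $g\le j<h$, a *meter* with parameter $g$ and size $\nu_j=\lceil2^{j/2}\rceil$.

The sum in (1) is less than $11$. Each group of level $j$ fails early with probability at most $4^{-j}$.

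For active levels $g\le j<h$, put $p_j=g\nu_j/(3a4^j)$. Then
$$\sum_j2^jp_j=O(g2^{-g/2})=o(1). \tag{3}$$
Let $A=6c_0$ and $\eta=1/(4A)$. Let $K$ be the least integer with $(1+\eta)^K\ge h^2$. Both $g$ and $K$ are $O(\log\log n)$.

**Placement under mCS.** The search is unchanged. A user entering a high block $Q$ performs the following steps, stopping once it has joined a server. A user entering a low block $Q$ performs only step 4.

1. Draw a target $y$ uniformly from the pool of $Q$. Independently draw a *tag*, which equals $i$ with probability $p_i$ and is absent with the remaining probability.
2. If the tag is $i$, probe the flag of the level-$i$ block $Q'$ containing $y$. If $Q'$ is open, apply to its meter, and join the flag of $Q'$ if refused.
3. Probe $y$, and join it if its load is below $K$.
4. Apply to the reserve of $Q$. If refused, join the flag of $Q$, or join $y$ in the case $Q=\mathcal D$.

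Call a high block $Q$ *young* while fewer than $A|Q|$ targets have fallen in it. The block $\mathcal D$ is always young.

**Lemma 8.** *With probability $1-O(1/n)$, both of the following hold.*

1. *At every arrival, every open high block is young.*
2. *Every block whose meter refuses an applicant is saturated, unless that meter fails early.*

*Proof.* Let $Q\ne\mathcal D$ be a high block of level $j$. The successive users with target in $Q$ have tag $j$ independently with probability $p_j$. Extend this sequence by independent trials if it is short.

Among the first $\lfloor1.4|Q|\rfloor$ trials, the expected number of tags $j$ is below $g\nu_j/2$. Among the first $\lfloor A|Q|\rfloor$ trials, it is $(2-o(1))c_0g\nu_j$. We have $\nu_j\ge h^5$. So, with probability $1-e^{-\Omega(h^5)}$, the first count is at most $g\nu_j$ and the second exceeds $c_0g\nu_j$. Since $h=\Theta(\log n)$, this holds for all such blocks with probability $1-O(1/n)$.

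If $Q$ were open after receiving $A|Q|$ targets, its meter would have accepted more than $c_0g\nu_j$ applicants, which is impossible. If the meter refuses an applicant without failing early, it has had more than $g\nu_j$ applicants. Then more than $1.4|Q|$ targets have fallen in $Q$. ∎

The next lemma turns a bound on average density at every scale into an exponential tail. It is an online analogue of the John–Nirenberg inequality [6].

**Lemma 9.** *With probability $1-O(1/n)$, the reserve of every high block $Q$ has at most $|Q|/h$ applicants.*

*Proof.* For a pool server $y$, let $f(y)$ be the number of times it has been drawn as a target so far. Its load is at most $f(y)$. Define its *weight* by
$$\varphi(y)=(1+\eta)^{\min(f(y),K)}\in[1,2h^2].$$
Call an arrival *good* if, just before it, every open high block is young and every young high block has average pool weight at most $2$.

Fix a high block $Q$. Consider the users that precede the first arrival that is not good, and whose target falls in $Q$ while $Q$ is young. Let $Z(Q)$ be the sum of the weights of their targets, each taken just before it is drawn.

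Condition on the history before such a user, and on the event that its target falls in $Q$. The history determines the block that the user enters. This block and $Q$ are nested, so the target is uniform in the pool of the smaller of the two. Both blocks are high and young. Hence the new term of $Z(Q)$ has conditional mean at most $2$.

There are at most $A|Q|+1$ terms, each at most $2h^2$. Padding with zeros and applying the Azuma–Hoeffding inequality gives
$$\Pr[Z(Q)>3A|Q|]\le e^{-\Omega(|Q|/h^4)}\le e^{-\Omega(h^{16})}.$$
So, with probability $1-O(1/n)$, we have $Z(Q)\le3A|Q|$ for all high $Q$, and the conclusions of Lemma 8 hold. Assume this event.

Suppose that some arrival is not good, and take the first one. By Lemma 8, some young high block $Q$ then has average pool weight above $2$. Every target that has fallen in $Q$ so far is counted in $Z(Q)$, and it raised the total weight by at most $\eta$ times its term. If $P\ge0.8|Q|$ is the size of the pool of $Q$, the total weight is thus at most
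$$P+\eta Z(Q)\le P+0.75|Q|\le2P .$$
This is a contradiction, so all arrivals are good.

An applicant to the reserve of a high block $Q$ entered $Q$ while it was open, and hence young. It found its target with load at least $K$, so it contributed at least $h^2$ to $Z(Q)$. There are therefore at most $3A|Q|/h^2\le|Q|/h$ applicants. ∎

**Theorem 4.** *There are constants $c_1$ and $C_0$ such that the following holds for all integers $L\ge c_1\log\log n$. mCS is $O(2^b)$-competitive, has maximum load at most $L$ with probability $1-O(1/n)$, and makes at most $k+6$ probes for every user. In particular:*

1. *With $b=1$, it is $O(1)$-competitive and every user makes at most $\lceil\log_{L+1}\log n\rceil+6$ probes.*
2. *For $C_0\le C\le n$ and $b=\lfloor\frac12\log C\rfloor$, it is $C$-competitive and every user makes at most $\log_{L+1}\log_Cn+O(1)$ probes.*

*Proof.* *Probes.* The search takes at most $k+2$ probes. A user that applies to a meter makes three more. Any other user makes at most four more: a flag, its target and two reserve servers.

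*Distance.* Assume the conclusions of Lemmas 8 and 9. Let $Q$ be a closed block none of whose groups fails early. If $Q$ is low, its reserve had more than $2ag\cdot4^j/g=2|Q|$ applicants. They are all located in $Q$, so $Q$ is heavy. If $Q$ is high, its reserve accepts the first $|Q|/h$ applicants, and so by Lemma 9 refuses nobody. Thus $Q$ was closed through its meter, and it is saturated by Lemma 8.

By Lemma 7, a level-$j$ block is therefore faulty with probability at most $2\cdot4^{-j}+O(1/n)=O(4^{-j})$. A user of level $j$ travels $O(2^j)$, or $O(2^j+2^i)$ if it has tag $i$. Lemma 6 and (3) give the ratio $O(2^b)$.

*Load.* By Lemma 9, the reserve of $\mathcal D$ refuses nobody, except with probability $O(1/n)+4^{-h}=O(1/n)$. In that case pool servers have load at most $K$. Group members have load $O(g)$, flags at most $1$, and counters at most $L$. All of these are at most $L$ when $c_1$ is large.

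The two special cases follow from $k=\lceil\log_{L+1}(\lceil h/b\rceil+1)\rceil$. ∎

**Remark 3.** Fix a sufficiently large constant $C$, and require the load bound with probability at least $1/2$. Theorems 1, 2 and 4 give the following bounds on the best load achievable with at most $d$ probes for every user.

| Probes | Lower bound | Upper bound |
|---|---|---|
| $d=2$ | $\Omega(\log n/\log\log n)$ | $O(\log n)$ |
| fixed $d\ge7$ | $\Omega((\log n/\log\log n)^{1/(d-1)})$ | $O((\log n)^{1/(d-6)})$ |

They also show that the least $d$ giving load $\lceil c_1\log\log n\rceil$ is $(1+o(1))\log\log n/\log\log\log n$.

## 5. Conclusion

We studied how far spatial power of two choice policies extend to unknown demand, for grid and uniform server placements. No constant number of probes gives both POT load and a constant distance ratio. For $L\ge2$ and $C_0\le C\le n$, the optimal average number of probes is $\log_{L+1}\log_Cn\pm O(1)$. The policies that attain it use no state other than server loads. Their constants are large, so the results are asymptotic.

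Some gaps remain when the probe limit applies to every user. For two probes, our bounds on the load differ by a factor of $\log\log n$. For fixed $d\ge7$, we locate the exponent of $\log n$ only between $1/(d-1)$ and $1/(d-6)$. For $L=o(\log\log n)$, our matching upper bound holds only for the average number of probes. Finally, the counters rely on loads never decreasing, so allowing users to depart would need a different construction.
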